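\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\br}{\bar\rho}

\title{An Entropy Cascade in the Gradient Flow of a\\ Two-Layer Network on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous gradient flow of a two-layer network whose neurons lie on the unit circle and have fixed outer weights. For a uniform target distribution and any smooth, strictly positive definite, translation-invariant kernel, E, Ma and Wu proved weak convergence from every differentiable initial density. Their Lyapunov function is the relative entropy. We show that for this class of kernels the convergence cannot be made strong. We construct an entire activation function and a smooth initial density whose flow stays uniformly close to the constant density and converges to it weakly, but loses only an arbitrarily small fraction of its entropy. The rest travels to infinite frequency through a sequence of frequency doublings. There is no convergence in $L^1$, and every Sobolev norm of positive order tends to infinity. The kernel is specially constructed, but it can be arbitrarily close to the periodic Gaussian. We also show that for every smooth non-uniform target, even weak convergence fails for some kernel in the class and an open set of initial data.
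\end{abstract}

\tableofcontents

\section{Introduction}

We construct two examples that mark the limits of a global convergence theorem for two-layer networks. The setting is the one-dimensional model of E, Ma and Wu \cite[Section 7]{EMW}. A network is a probability distribution $\rho$ of neurons on the circle, and training is the Wasserstein gradient flow of the population risk. The activation function enters through a translation-invariant kernel $K$. It is proved in \cite{EMW} that if $K$ is smooth and strictly positive definite and the target is uniform, then $\rho_t$ converges to the target in the $W_2$ metric from any differentiable initial density.

The proof shows that the relative entropy decreases. It does not show that the entropy tends to zero, although there are good reasons to expect this. The uniform density is the only state at which the entropy dissipation vanishes. For the linearized equation each Fourier mode decays separately, so smooth data converge in every Sobolev norm, whatever the kernel.

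Our main result is that the nonlinear flow can behave differently. It can keep all but an arbitrarily small fraction of its entropy forever, while the density stays between $1-\varepsilon$ and $1+\varepsilon$. A second, much simpler example shows that the uniform target cannot be replaced by any other smooth target.

The difficulty in the first example is translation invariance. We cannot shape the kernel along a chosen trajectory. We can only prescribe one damping rate for each frequency, and every rate must be positive. Our idea is to use widely separated rates. While one frequency relaxes, the faster ones act as constraints and the slower ones are undamped. Under suitable constraints, the relaxation of a very small mode of low frequency $k$ converts a large mode of frequency $n$ almost entirely into a mode of frequency $2n+k$. The losses are summable, so this can be repeated forever. Every frequency is eventually damped, but only after the entropy has left it.

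The following earlier work is closest to ours.
\begin{enumerate}
\item Weak convergence to the uniform target \cite{EMW,LR}. Lin and Rigollet \cite{LR} treat closed manifolds and $L^p$ data, $p>1$. They prove that the risk is $o(1/t)$ and that this exponent is sharp.
\item Strong convergence for special kernels. The flow is a maximum mean discrepancy flow in the sense of \cite{AKSG}. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF1} prove strong convergence to regular positive targets, globally for the Coulomb kernel and locally for smoother Riesz kernels.
\item Mean-field Stein variational gradient descent, which for a uniform target is the same equation \cite{CCCF2}. Weak convergence is studied in \cite{LLN}, and decay of the entropy for Coulomb-type and Riesz kernels in \cite{CSW,CCCF2}. The obstructions in \cite{DNS} concern the rate of decay.
\item Examples of failure of training for particular activation functions and targets \cite{MMN,SS}.
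\end{enumerate}
These works do not decide whether the entropy tends to zero for a general smooth translation-invariant kernel.

Several of our ideas come from elsewhere. To leading order, our two-mode system is that of second-harmonic generation \cite{ABDP}, and it is also the ``pump gate'' of Tao \cite{Tao}. Selecting frequencies so that only the desired resonances occur is in the spirit of \cite{CKSTT}. We also use the relative entropy method \cite{Daf}, separation of time scales as in Tikhonov's theorem, and a fixed point argument of the kind used in shadowing.

\paragraph{Notations.} Let $\TT=\mathbb{R}/2\pi\mathbb{Z}$ and $\NN=\{1,2,\dots\}$. The mean of $g$ over $\TT$ or $\TT^2$ is $\av{g}$. Densities, convolutions and $L^p$ norms refer to $dx/2\pi$, so the uniform density is $1$. The relative entropy is $\cH(\rho)=\av{\rho\log\rho}$. The push-forward by an increasing diffeomorphism $Y$ is given by $(Y_\#\rho)\circ Y=\rho/Y'$.

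\section{The model and the results}

Given an activation function $\sigma$, the network with neuron distribution $\rho$ is
\[
f_\rho(y)=\int_\TT\sigma(\cos(x-y))\,\rho(dx).
\]
For a target distribution $\rho^*$, the risk is
\[
\CR(\rho)=\tfrac12\av{(f_\rho-f_{\rho^*})^2}=\tfrac12\iint K(x-x')\,(\rho-\rho^*)(dx)\,(\rho-\rho^*)(dx'),
\]
where $K=\sigma(\cos)*\sigma(\cos)$. Its gradient flow is
\begin{equation}\label{flow}
\partial_t\rho_t=\partial_x\big(\rho_t\,\partial_xK*(\rho_t-\rho^*)\big).
\end{equation}
Write $K=\kappa_0+2\sum_{m\ge1}\kappa_m\cos mx$. We call $K$ \emph{admissible} if it is $C^\infty$ and all $\kappa_m>0$. Every admissible kernel comes from an activation function, namely $\sigma=\sqrt{\kappa_0}+2\sum\sqrt{\kappa_m}\,T_m$, where $T_m$ are the Chebyshev polynomials. If $\kappa_m\le Ce^{-cm^2}$, then $\sigma$ is entire.

We recall the known result \cite[Section 7.1]{EMW}, \cite[Theorem 1.2]{LR}: if $K$ is admissible, $\rho^*=1$ and $\rho_0$ is a smooth density, then $W_2(\rho_t,1)\to0$.

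\begin{theorem}\label{thm:main}
Let $K^0$ be an admissible kernel with coefficients $\kappa^0_m$, let $M\in\NN$ and let $\varepsilon\in(0,1)$. There are an admissible kernel $K$, with $\kappa_m\le\kappa_m^0$ for all $m$ and $\kappa_m=\kappa^0_m$ for $m\le M$, and a $C^\infty$ density $\rho_0$ such that the solution of \eqref{flow} with $\rho^*=1$ satisfies
\begin{equation}\label{main}
\|\rho_t-1\|_\infty\le\varepsilon,\qquad \cH(\rho_t)\ge(1-\varepsilon)\cH(\rho_0)>0\qquad\text{for all }t\ge0.
\end{equation}
Consequently $\inf_t\|\rho_t-1\|_1>0$, and $\|\rho_t\|_{H^s}\to\infty$ for every $s>0$.
\end{theorem}

If $K^0$ is the periodic Gaussian used in the experiments of \cite{EMW}, the resulting activation function is entire.

\begin{theorem}\label{thm:target}
Let $\rho^*\ne1$ be a $C^\infty$ density. There are an admissible kernel with an entire activation function, and a nonempty weakly open set of initial distributions, for which the solution of \eqref{flow} satisfies $\inf_t\CR(\rho_t)>0$. This set contains smooth positive densities.
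\end{theorem}

\begin{remark}
For a uniform target, the entropy bound makes $(\rho_t)$ uniformly integrable, so the known result gives weak convergence in $L^1$. Theorem \ref{thm:main} rules out the next step, which is convergence in norm. The example extends to tori of any dimension, by taking a product kernel and data that depend on one coordinate.
\end{remark}

\section{A cascade under infinitely many constraints}\label{sec:cascade}

In this section and the next, $\rho^*=1$, densities are even and velocities are odd. We write $\rho=1+u$ with $u=\sum_{m\ge1}u_m\cos mx$. If $\partial_t\rho+\partial_x(\rho v)=0$, then
\begin{equation}\label{ident}
\dot u_m=-2m\av{\rho v\sin mx},\qquad \frac{d}{dt}\cH(\rho)=-\av{\rho\,\partial_xv}.
\end{equation}
The gradient flow \eqref{flow} corresponds to $v=\sum m\kappa_mu_m\sin mx$.

We first build the cascade in an idealized model. In this section, the constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute. The amplitude $b>0$ is small, and the starting index $j_0$ is chosen last and is large.

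\subsection{The constrained dynamics}

Let $d\in\Lambda\subset\NN$. In the idealized model the frequencies outside $\Lambda$ are damped infinitely fast, so they are absent from the density. The frequencies in $\Lambda\setminus\{d\}$ are not damped, so they are absent from the velocity.

Suppose that $u$ has frequencies in $\Lambda$ and $\sum|u_m|\le1/3$. Define the normalized flux $J=\sum_{m\in\Lambda}J_m\sin mx$ by
\begin{equation}\label{flux}
J_d=1,\qquad \av{(J/\rho)\sin mx}=0\quad\text{for }m\in\Lambda\setminus\{d\}.
\end{equation}
This says that $J=\sin dx-P((\rho^{-1}-1)J)$, where $P$ keeps the frequencies in $\Lambda\setminus\{d\}$. The right side is a contraction with constant $1/2$ in the algebra of absolutely convergent Fourier series. Hence $J$ is unique, depends smoothly on $u$, and satisfies $\sum|J_m|\le2$.

To \emph{drain} $d$ means to solve
\begin{equation}\label{drain}
\partial_s\rho+\frac ad\,\partial_xJ=0,\qquad 0\le s\le1,
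\end{equation}
where $a$ is the initial value of $u_d$, and then to remove $d$ from $\Lambda$. Along \eqref{drain} we have $u_d=(1-s)a$. The velocity $(a/d)J/\rho$ has no frequencies in $\Lambda\setminus\{d\}$.

\subsection{Choosing the frequencies}

For $l\ge j_0$ we will choose integers $k_l\in[2^{l^{2/3}},2\cdot2^{l^{2/3}}]$ and set
\[
n_{j_0}=2^{j_0},\qquad n_{l+1}=2n_l+k_l,\qquad \Lambda_j=\{k_l,n_l:\ l\ge j\}.
\]
For large $j_0$ we have $2^l\le n_l\le2^{l+1}$. We call $l$ the \emph{index} of $k_l$ and of $n_l$.

Fix a level $j\ge j_0$. The \emph{cost} of a frequency of index $l\ge j$ is $l-j+1$. We regard a finitely supported integer vector $(p_l,q_l)_{l\ge j}$ as a collection of terms, with $|p_l|$ copies of $k_l$ and $|q_l|$ copies of $n_l$. Its cost is the sum of the costs of its terms. A nonzero vector is a \emph{relation} if $\sum(p_lk_l+q_ln_l)=0$. Its \emph{height} is the largest $L$ such that $p_L\ne0$ or $q_{L+1}\ne0$.

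\begin{lemma}\label{lem:freq}
The $k_l$ can be chosen so that, at every level $j\ge j_0$, each relation of height $L\ge j+1$ and cost at most $L^{5/4}$ contains the following four terms, counted with multiplicity:
\begin{equation}\label{four}
n_{L+1};\qquad n_{l'}\text{ with }L-2\log_2L\le l'\le L+1;\qquad k_L;\qquad n_L\text{ or }k_{L-1}.
\end{equation}
The numbers $k_l$, $n_l$ are then all distinct.
\end{lemma}

\begin{proof}
For any vector at level $j$, the recursion gives
\[
\sum_l(p_lk_l+q_ln_l)=n_j\sum_l2^{l-j}q_l+\sum_{i\ge j}c_ik_i,\qquad c_i=p_i+\sum_{l>i}2^{l-1-i}q_l .
\]
Choose the $k_i$ successively. When choosing $k_i$, consider all vectors at levels $j\le i$ whose cost is at most $(2i)^{5/4}$ and whose last nonzero coefficient is $c_i$. We require that none of them be a relation. Each one excludes at most one value of $k_i$, and this value depends only on earlier choices.

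A vector of cost at most $X$ determines a partition of an integer at most $X$ into parts of four colors. So there are at most $e^{C\sqrt X}$ such vectors at each level. At most $ie^{Ci^{5/8}}$ values of $k_i$ are excluded, and a choice remains because $5/8<2/3$.

Now take a relation as in the statement. By construction $c_i=0$ for $i\ge\max(j,L/2)$. In particular,
\[
p_L+q_{L+1}=0,\qquad p_{L-1}+q_L+2q_{L+1}=0 .
\]
The first equation shows that both $k_L$ and $n_{L+1}$ occur. If $p_{L-1}=0$, then $n_L$ occurs at least twice and we are done. Otherwise $k_{L-1}$ occurs. The relation has at most $L^{5/4}$ terms, so besides one copy of $n_{L+1}$ it has a term of size at least $2^{L+1}L^{-5/4}$. This exceeds every $k_l$ with $l\le L$. The term is therefore some $n_{l'}$, with $l'$ in the stated range.

Finally, a coincidence between two frequencies would be a two-term relation at the level $j$ of the smaller index, with cost at most $L+3$. By the above, $L\le j$. But $k_j<n_j<n_{j+1}$.
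\end{proof}

We start with $\Lambda=\Lambda_{j_0}$ and the density
\begin{equation}\label{init}
1+b\cos n_{j_0}x+\sum_{l\ge j_0}\sqrt l\,\frac{k_l}{n_l}\cos k_lx .
\end{equation}
\emph{Step $j$} consists of draining $k_j$ and then draining $n_j$. We perform the steps $j=j_0,j_0+1,\dots$ in order.

\subsection{Estimating the flux}

In step $j$ we write
\[
\alpha=u_{n_j},\qquad\beta=u_{n_{j+1}},\qquad\eta=\eta_j=2^{-j/2},\qquad\phi(t)=\max(t,0)^{9/8}.
\]
The frequencies $k_l$ with $l\ge j+1$ and $n_l$ with $l\ge j+2$ are called \emph{minor}. They are given the weights
\[
\omega(k_l)=\eta\,2^{-3(l-j-1)/4},\qquad\omega(n_l)=\eta\,2^{-\phi(l-j-2)} .
\]
The bounds that we will propagate are
\begin{equation}\label{boot}
|\alpha|,|\beta|\le2b,\qquad|u_{k_j}|\le\eta,\qquad|u_m|\le\omega(m)\ \text{ for minor }m .
\end{equation}

\begin{lemma}\label{lem:flux}
Let $\Lambda\subset\Lambda_j$ be finite, let $d\in\Lambda\cap\{k_j,n_j\}$, and assume \eqref{boot}. Then
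\begin{equation}\label{J1}
|J_{k_{j+1}}|+|J_{n_{j+2}}|\lesssim|u_{k_{j+1}}|+|u_{n_{j+2}}|+\eta^{3/2}.
\end{equation}
For every other minor frequency $m$, of index $l$,
\begin{equation}\label{J2}
|J_m|\lesssim\epsilon_l:=\eta^{3/2}\,2^{-\phi(l-j)-(l-j)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be a small absolute constant, and assume $b,\eta\le\theta$. Until $\theta$ is fixed, the constants below do not depend on it. Put $z_\mu=|u_\mu|+\theta|J_\mu|$. Assume for the moment that
\begin{equation}\label{zass}
z_\mu\le2\omega(\mu)\quad\text{for all minor }\mu .
\end{equation}
Then $\bar z:=\sum_\mu2^{\operatorname{cost}(\mu)/2}z_\mu\lesssim\theta$.

Let $m$ be minor, of index $l$. Expanding $1/\rho$ in \eqref{flux} gives
\[
J_m\av{\rho^{-1}\sin^2mx}=-\sum_{p\ge1}(-1)^p\sum_{\mu_0\ne m}\ \sum_{\mu_1,\dots,\mu_p}J_{\mu_0}u_{\mu_1}\cdots u_{\mu_p}\Big\langle\sin mx\,\sin\mu_0x\prod_{i=1}^p\cos\mu_ix\Big\rangle .
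\]
For every $q\ge0$, the frequencies of $\sin mx\cos^qmx$ are nonzero multiples of $m$. So the last mean vanishes unless the list $(\mu_0,\dots,\mu_p)$, together with one extra copy of $m$, contains a relation in which $m$ occurs. Summing over such lists only, we get
\[
\theta|J_m|\lesssim\sum z_{\mu_0}\cdots z_{\mu_p}.
\]
The relation has height $L\ge\max(l-1,j+1)$. There are three cases.

\emph{Case 1: its cost exceeds $L^{5/4}$.} The list then has cost at least $(l-1)^{5/4}-l\ge l^{5/4}/2$. These lists contribute at most $2^{-l^{5/4}/4}\sum_{p\ge1}\bar z^{p+1}\lesssim\epsilon_l$.

\emph{Case 2: its cost is at most $L^{5/4}$, and $L\ge j+2$.} The list contains at least three of the four terms \eqref{four}. Put $t=L-j$. For large $L$ we have $\phi(t+1)-\phi(t-2\log_2L-2)\le L/20$. Hence, up to constants, the values of $z$ at the four terms are at most
\[
\eta\,2^{L/20-\phi(t+1)},\qquad2^{L/20-\phi(t+1)},\qquad\eta\,2^{-3t/4},\qquad\eta\,2^{-3t/4}.
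\]
The second bound also holds if $n_{l'}$ is not minor, since then $z_{n_{l'}}\le1$ and $\phi(l'-j-2)=0$. The product of any three of these numbers is at most $\eta^22^{L/10-\phi(t+1)-3t/2}$.

There are $O(L)$ choices for the three frequencies and at most $(p+1)^3$ choices for their positions. The remaining entries sum to at most $\bar z^{p-2}$. For a given $L$, the contribution is therefore
\[
\lesssim\eta^2\,2^{L/5-\phi(t+1)-3t/2}\le\eta^{3/2}\,2^{-\phi(t+1)-5t/4}.
\]
The sum over $t\ge l-j-1$ is $O(\epsilon_l)$.

\emph{Case 3: its cost is at most $L^{5/4}$, and $L=j+1$.} Then $m$ is one of $k_{j+1},n_{j+2}$, and the list contains the other one, which we call $m^*$. These lists contribute at most $z_{m^*}\sum_{p\ge1}(p+1)\bar z^p\lesssim\theta z_{m^*}$.

Altogether,
\[
\theta|J_m|\le C\epsilon_l+C\theta z_{m^*},
\]
where the last term appears only for $m\in\{k_{j+1},n_{j+2}\}$. Fix $\theta$ with $C\theta\le1/4$. Then \eqref{J2} follows, and adding the inequalities for the two exceptional frequencies gives \eqref{J1}.

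It remains to remove the assumption \eqref{zass}. Both exceptional frequencies have weight $\eta$, and $\epsilon_l\le\eta^{1/2}\omega(m)$. For large $j_0$, the last display therefore improves \eqref{zass} to $z_m\le\frac74\omega(m)$. Replace $u$ by $\lambda u$ with $0\le\lambda\le1$. At $\lambda=0$ we have $J=\sin dx$, so \eqref{zass} holds. By continuity it holds at $\lambda=1$.
\end{proof}

\subsection{Frequency doubling}

On $\TT^2$, define
\[
R=1+\alpha\cos y_1+\beta\cos y_2,\qquad h(\alpha,\beta)=\av{R\log R},\qquad h_0=h(b,0).
\]
The function $h$ is symmetric, and $h=\frac14(\alpha^2+\beta^2)(1+O(b))$ for $|\alpha|,|\beta|\le2b$. In step $j$ we use the time $\tau=s|a|n_j/d$. Then \eqref{drain} becomes
\begin{equation}\label{ode}
\frac{du_m}{d\tau}=-\operatorname{sign}(a)\,\frac m{n_j}J_m .
\end{equation}

\begin{lemma}\label{lem:pump}
In the setting of Lemma \ref{lem:flux}, $\cH(\rho)=h(\alpha,\beta)+O(\eta)$. If moreover $d=k_j$, $a>0$ and $n_j,n_{j+1}\in\Lambda$, then
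\[
\frac{d\alpha}{d\tau}=-\big(\tfrac12+O(b)\big)\alpha\beta+O(\eta),\qquad
\frac{d\beta}{d\tau}=\big(\tfrac12+O(b)\big)\alpha^2+O(\eta),\qquad
\frac{dh}{d\tau}=O(\eta).
\]
\end{lemma}

\begin{proof}
Put $y_1=n_jx$ and $y_2=n_{j+1}x$. Then $k_jx=y_2-2y_1$ and $\rho=R+O(\eta)$ uniformly. A nonzero integer solution of $pn_j+qn_{j+1}=0$ has $|q|\ge n_j/k_j\ge1/\eta$. So for functions on $\TT^2$ that are bounded in $C^4$, the mean over $x$ and the mean over $\TT^2$ differ by $O(\eta)$. This gives the first claim.

By Lemma \ref{lem:flux},
\[
J=\sin(y_2-2y_1)+J_{n_j}\sin y_1+J_{n_{j+1}}\sin y_2+O(\eta).
\]
Insert this in \eqref{flux}, and use that $R$ is even in each variable. We obtain $J_{n_j}=A+O(\eta)$ and $J_{n_{j+1}}=-B+O(\eta)$, where
\[
A=\frac{\av{R^{-1}\cos y_2\sin y_1\sin2y_1}}{\av{R^{-1}\sin^2y_1}},\qquad
B=\frac{\av{R^{-1}\sin^2y_2\cos2y_1}}{\av{R^{-1}\sin^2y_2}} .
\]
Hence $d\alpha/d\tau=-A+O(\eta)$ and $d\beta/d\tau=2B+O(\eta)$.

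Shifting $y_1$ or $y_2$ by $\pi$ shows that $A$ is odd in both $\alpha$ and $\beta$, and that $B$ is even in $\alpha$. Also $B=0$ when $\alpha=0$. Expanding $1/R$ to second order then gives $A=(\frac12+O(b))\alpha\beta$ and $B=(\frac14+O(b))\alpha^2$.

Integration by parts gives $\partial_\alpha h=\alpha\av{R^{-1}\sin^2y_1}$ and $\partial_\beta h=\beta\av{R^{-1}\sin^2y_2}$. Since $\alpha R^{-1}\sin y_1=-\partial_{y_1}\log R$ and $\beta R^{-1}\sin y_2=-\partial_{y_2}\log R$, a second integration by parts gives
\[
A\,\partial_\alpha h=2\av{\cos y_2\cos2y_1\log R}=2B\,\partial_\beta h .
\]
Thus $dh/d\tau=O(\eta)$.
\end{proof}

\begin{proposition}\label{prop:cascade}
Let $b$ be sufficiently small, let $0<\delta\le h_0/10$, and let $j_0$ be sufficiently large depending on $b$ and $\delta$. Starting from \eqref{init}, all the steps $j\ge j_0$ can be performed. In each draining, the density $\br$ and its velocity are continuous from $[0,1]$ into $C^\infty$. At all times,
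\[
\|\br-1\|_\infty\le2b,\qquad|\cH(\br)-h_0|\le\delta .
\]
\end{proposition}

\begin{proof}
First keep only the frequencies of index at most $N$, and consider the steps $j<N$. Then \eqref{ode} is a finite system of ODEs. We argue by continuity. Suppose that, up to some moment of step $j$, the bounds \eqref{boot} for the current step have held, together with $|h(\alpha,\beta)-h_0|\le\delta/2$. The latter implies
\begin{equation}\label{circle}
0.9\,b^2\le\alpha^2+\beta^2\le1.1\,b^2 .
\end{equation}
We show that all the bounds hold strictly and carry over to step $j+1$.

\emph{The frequencies $k_l$.} We claim that until step $l$ begins,
\begin{equation}\label{fuel}
\big|u_{k_l}-\sqrt l\,k_l/n_l\big|\le k_l/n_l .
\end{equation}
If this holds for the index $i$, then the draining of $k_i$ has $a>0$, and its length in $\tau$ lies in $[\sqrt i-1,\sqrt i+1]$. The draining of $n_i$ has length at most $2b$. By \eqref{ode} and Lemma \ref{lem:flux}, for $l>i$ the change of $u_{k_l}$ in step $i$ is
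\[
\lesssim\sqrt i\,\frac{k_l}{n_i}\,\eta_i2^{-(l-i)}\lesssim\sqrt i\,\eta_i\frac{k_l}{n_l}.
\]
Since $\sum_{i\ge j_0}\sqrt i\,\eta_i$ is small, \eqref{fuel} follows by induction. In particular $|u_{k_l}|\le2^{-7l/8}$ at all times. This is less than half of the bound in \eqref{boot}, in every step $i\le l$.

\emph{The minor frequencies $n_l$.} Their amplitudes start at zero. By \eqref{J2}, the change of $u_{n_l}$ in a step $i\le l-3$ is $O(\sqrt i\,\eta_i^{3/2}2^{-\phi(l-i)})$. For $i\le j$ we have $\phi(l-i)\ge\phi(l-j)+j-i$. The total change in the steps $i\le\min(j,l-3)$ is therefore
\[
\lesssim\sqrt j\,\eta_j^{3/2}\,2^{-\phi(l-j)} .
\]
For $l\ge j+3$, this is less than half of the weight of $n_l$, both in step $j$ and in step $j+1$. For $l=j+2$, it bounds $u_{n_{j+2}}$ at the start of step $j$. During that step, \eqref{J1} gives $|du_{n_{j+2}}/d\tau|\lesssim|u_{n_{j+2}}|+\eta_j^{3/2}$. By Gr\"onwall's inequality,
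\[
|u_{n_{j+2}}|\le e^{C\sqrt j}\eta_j^{3/2}\le\eta_j/2 .
\]
In particular, every step starts with $|\beta|\le\eta$.

\emph{The pair $(\alpha,\beta)$.} Consider the draining of $k_j$. By Lemma \ref{lem:pump}, $h$ changes by $O(\sqrt j\,\eta_j)$. By the same lemma and \eqref{circle}, $d\beta/d\tau\ge b^2/4$ whenever $|\beta|\le b/2$. Hence $\beta\ge b/2$ for $\tau\ge3/b$. From then on, $d|\alpha|/d\tau\le-b|\alpha|/5+C\eta_j$. At the end of this draining,
\[
|\alpha|\lesssim\gamma_j:=e^{-b\sqrt j/5}+\eta_j/b .
\]
The draining of $n_j$ thus has length $O(\gamma_j)$. Since $\sum|J_m|\le2$, it changes $\alpha$, $\beta$ and $h$ by $O(\gamma_j)$. Passing to step $j+1$ replaces the pair $(0,\beta)$ by $(\beta,u_{n_{j+2}})$. By the symmetry of $h$, this changes $h$ by $O(\eta_j)$. Therefore
\[
|h(\alpha,\beta)-h_0|\le C\sum_{i\ge j_0}(\sqrt i\,\eta_i+\gamma_i)\le\delta/4
\]
for large $j_0$. Together with \eqref{circle}, this closes the continuity argument. Moreover $\|\br-1\|_\infty\le1.5\,b+C\eta\le2b$, and the entropy bound follows from Lemma \ref{lem:pump}.

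\emph{The limit $N\to\infty$.} In a fixed step, $|u_m|+|J_m|\lesssim\omega(m)$ for minor $m$, uniformly in $N$. Also $\sum m^r\omega(m)<\infty$ for every $r$, because $\log k_l=o(l)$ and $\phi$ is superlinear. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence of the densities converges in $C([0,1];C^\infty)$ on every draining. By the same bounds and the uniqueness in \eqref{flux}, the fluxes converge to the flux of the limit, which is continuous into $C^\infty$. The limit has all the stated properties.
\end{proof}

\section{Recovering the gradient flow}

We now replace the infinite set of constraints by finite sets, and the constraints by finite damping rates. Constants in this section may depend on the objects that have already been fixed.

For a finite set $S\subset\NN$, let $E_S=\operatorname{span}\{\sin mx:m\in S\}$. Let $\cP_S$ be the set of positive continuous even densities with $u_m=0$ for all $m\in S$. There is $c_S>0$ such that
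\begin{equation}\label{gram}
\av{\rho g^2}\ge c_S\av{g^2}\qquad\text{whenever }g\in E_S\text{ and }\cH(\rho)\le2 .
\end{equation}
Indeed, $\{\cH\le2\}$ is a weakly compact set of absolutely continuous measures, and a nonzero element of $E_S$ has finitely many zeros.

\subsection{Finitely many constraints}

For $d\notin S$, let $\xi[\rho]$ be the element of $\sin dx+E_S$ that is orthogonal to $E_S$ in $L^2(\rho)$. An \emph{$(S,d)$-curve} is a solution in $\cP_S$ of
\[
\partial_s\rho+\partial_x(\rho\,\xi[\rho])=0 .
\]
By \eqref{ident}, this equation preserves $\cP_S$, and along such a curve
\begin{equation}\label{curve}
\partial_su_d=-2d\av{\rho\,\xi^2}<0,\qquad\partial_s\cH=-\tfrac12d\,u_d .
\end{equation}

We solve this equation as an ODE for the flow map $Y$. The velocity is a trigonometric polynomial whose coefficients are smooth functions of finitely many moments $\av{\rho_0\cos mY}$. By \eqref{gram}, existence, uniqueness and continuous dependence hold in every $C^r$ as long as $\cH\le2$.

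Suppose that $\rho\in\cP_S$ and $\cH(\rho)\le1$. Follow the curve through $\rho$ in the direction in which $|u_d|$ decreases. By \eqref{curve} the entropy also decreases. By \eqref{gram}, the curve reaches $u_d=0$ at a bounded value of the parameter. We call this point $\Phi_{S,d}(\rho)$.

\begin{lemma}\label{lem:gal}
Let $(\br_s)_{0\le s\le1}$ be one of the drainings in Proposition \ref{prop:cascade}, in which $d$ is drained from $\Lambda$. Let $S=\{1,\dots,N\}\setminus\Lambda$. For large $N$ there is a path $(\rho_s)_{0\le s\le1}$ along an $(S,d)$-curve such that $\rho_1=\br_1$, and $\rho\to\br$ in $C([0,1];C^\infty)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $\bar v$ be the velocity of $\br$, and let $g(s)$ be its coefficient of $\sin dx$. For $N>d$, let $\bar v^>$ be the part of $\bar v$ with frequencies above $N$. It is $O(N^{-\infty})$ in every $C^r$, uniformly in $s$.

Solve backward from $\rho_1=\br_1$ with the velocity $v=g(s)\xi[\rho]$, as long as $1/2\le\rho\le2$. Since $\bar v$ has no frequencies in $\Lambda\setminus\{d\}$, we can write
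\[
e:=v-\bar v=\psi-\bar v^>,\qquad\psi\in E_S .
\]
Both $\rho v$ and $\br\bar v$ are orthogonal to $E_S$. Hence
\[
\av{\rho\psi^2}=-\av{(\rho-\br)\bar v\psi}+\av{\rho\bar v^>\psi},\qquad\text{so}\quad\|\psi\|_2\lesssim\|\rho-\br\|_2+\|\bar v^>\|_2 .
\]
The quantity $F=\av{\rho\log(\rho/\br)}$ is comparable to $\|\rho-\br\|_2^2$, and
\[
F'=\av{\rho\,e\,\partial_x\log(\rho/\br)}=-\av{(\rho-\br)(\partial_xe+e\,\partial_x\log\br)} .
\]
Here $\av{(\rho-\br)\partial_x\psi}=0$, because both densities lie in $\cP_S$. Thus $|F'|\le CF+O(N^{-\infty})$ with $C$ independent of $N$. Since $F(1)=0$, we get $F=O(N^{-\infty})$.

The degree of $\psi$ is at most $N$, so $\psi$ and $e$ are $O(N^{-\infty})$ in every $C^r$. The same is then true of the difference of the flow maps, and of $\rho-\br$. In particular, for large $N$ the bounds $1/2\le\rho\le2$ persist on $[0,1]$.
\end{proof}

\subsection{Adding a slow frequency}

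Let $S_0=\{1,\dots,M\}$ and
\[
\cB=\{\rho\in\cP_{S_0}:\ \|\rho-1\|_\infty\le3b\}.
\]
This is a closed convex subset of $C(\TT)$, and $\cH\le1$ on it.

Consider a kernel with $\kappa_m>0$ for $m$ in a finite set $S$, and $\kappa_m=0$ for the other $m\ge1$. Let $Y_t$ be the flow maps of \eqref{flow} for the initial density $\rho_0\in\cB$. By \eqref{ident}, the entropy does not increase, and
\[
\frac d{dt}\sum\kappa_mu_m^2=-4\av{\rho v^2}.
\]
By \eqref{gram}, the velocity decays exponentially in every $C^r$, uniformly on $\cB$. Hence $Y_t$ converges in $C^\infty$ to a diffeomorphism $Y_\infty$ that depends continuously on $\rho_0$. These maps and their inverses are bounded in every $C^r$, uniformly in $t$ and $\rho_0$. The final state $\Psi(\rho_0)=(Y_\infty)_\#\rho_0$ lies in $\cP_S$.

Now let $d\notin S$. Define $Z_s$ by
\[
\partial_sZ_s=\xi[(Z_s)_\#\rho_0]\circ Z_s,\qquad Z_0=Y_\infty .
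\]
Let $s^*$ be the parameter for which $(Z_{s^*})_\#\rho_0=\Phi_{S,d}(\Psi(\rho_0))$. It depends continuously on $\rho_0$, by \eqref{curve}. Let $I$ be the interval between $0$ and $s^*$.

\begin{lemma}\label{lem:slow}
Let $Y^\lambda_t$ be the flow maps for the kernel obtained by setting $\kappa_d=\lambda>0$. As $\lambda\to0$, for every $r$ and uniformly in $\rho_0\in\cB$,
\[
\|Y^\lambda_\infty-Z_{s^*}\|_{C^r}\to0,\qquad
\sup_{t\ge0}\operatorname{dist}_{C^r}\big(Y_t^\lambda,\ \{Y_{t'}\}_{t'\ge0}\cup\{Z_s\}_{s\in I}\big)\to0 .
\]
\end{lemma}

\begin{proof}
Write the velocity of the new flow as $v=g\,\xi[\rho]+e$, where $g=d\lambda u_d$ and $e\in E_S$. Denote sine coefficients by subscripts, and put $|e|^2=\sum_{m\in S}e_m^2/(m^2\kappa_m)$. By \eqref{ident},
\begin{equation}\label{slow}
\dot v_m=-2m^2\kappa_m\av{\rho e\sin mx}\quad(m\in S),\qquad
\dot u_d=-2d\,g\av{\rho\xi^2}+O(|e|).
\end{equation}
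By \eqref{gram}, the coefficients $\xi_m$ are bounded and $|\dot\xi_m|\lesssim|g|+|e|$. Also $|g|\lesssim\lambda$ and $|\dot g|\lesssim\lambda(|g|+|e|)$. Since $e_m=v_m-g\xi_m$, we obtain
\[
\frac{d|e|}{dt}\le-c|e|+C\lambda(|g|+|e|),\qquad\frac{d|u_d|}{dt}\le-c|g|+C|e| .
\]
For small $\lambda$, these inequalities imply that for every $t_0\ge0$,
\begin{equation}\label{L1}
\int_0^\infty|g|\,dt\le C,\qquad\int_{t_0}^\infty|e|\,dt\le C(|e(t_0)|+\lambda).
\end{equation}
In particular, the maps $Y_t^\lambda$ are uniformly bounded in every $C^r$.

Let $\gamma>0$ be small. Choose $t_0$ with $\|Y_{t_0}-Y_\infty\|_{C^r}\le\gamma$. Then take $\lambda\le\gamma$ so small that $\|Y^\lambda_t-Y_t\|_{C^r}\le\gamma$ on $[0,t_0]$. Both choices are uniform on $\cB$, and they give $|e(t_0)|\le C\gamma$.

By \eqref{curve}, $Z_s$ extends to the $(1/d)$-neighborhood of $I$, with entropy at most $2$. For $t\ge t_0$, put $s(t)=\int_{t_0}^tg$. The maps $Y^\lambda_t$ and $Z_{s(t)}$ solve the same ODE, apart from the term $e\circ Y_t^\lambda$. Gr\"onwall's inequality and \eqref{L1} give
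\begin{equation}\label{track}
\|Y_t^\lambda-Z_{s(t)}\|_{C^r}\le C\gamma
\end{equation}
as long as $s(t)$ stays in that neighborhood.

By \eqref{slow}, $\dot u_d$ is a negative multiple of $u_d$ plus $O(|e|)$. So for $t\ge t_0$, $u_d(t)$ stays within $C\gamma$ of the interval between $0$ and the $d$-th coefficient of $\Psi(\rho_0)$. Along the $(S,d)$-curve, this coefficient is monotone with derivative bounded away from zero. Hence \eqref{track} forces $\operatorname{dist}(s(t),I)\le C\gamma$, and so \eqref{track} holds for all $t\ge t_0$. Finally, $u_d(t)\to0$ gives $|s(\infty)-s^*|\le C\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Each approximation above leaves a small error, which infinitely many later steps could amplify. We will cancel all these errors by adjusting the initial density.

Take $b\le\varepsilon/4$ small and $\delta=\varepsilon h_0/10$, so that $\delta\le b$. Take $j_0$ so large that Proposition \ref{prop:cascade} applies and $\Lambda_{j_0}\cap S_0=\emptyset$. The cascade stays in the set
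\[
\cG=\{\rho:\ \|\rho-1\|_\infty<3b,\ |\cH(\rho)-h_0|<2\delta\},
\]
which is open in the uniform topology.

\paragraph{The order of the frequencies.} We construct an enumeration $d_1,d_2,\dots$ of the integers above $M$. Put $S_q=S_{q-1}\cup\{d_q\}$ and $\Phi_q=\Phi_{S_{q-1},d_q}$. Let $\Pi_q$ be the operator that deletes the frequencies in $S_q$.

We also construct numbers $s_q$, nonempty sets $U_q$ that are open in $\cP_{S_q}\cap C^\infty$, and $C^\infty$-neighborhoods $\cN_q$ of the identity among odd diffeomorphisms. We start with $U_0=\cG\cap\cP_{S_0}\cap C^\infty$. Let $F_q$ be the map that moves a density along its $(S_{q-1},d_q)$-curve by the parameter $s_q$. For $q\ge1$ we require the following.
\begin{enumerate}
\item[(a)] If $\nu\in U_q$ and $D\in\cN_q$, then $F_q(\Pi_qD_\#\nu)$ is defined and belongs to $U_{q-1}$. The arc that joins it to $\Pi_qD_\#\nu$ lies in $\cG$.
\item[(b)] If $D\in\cN_q$, then $\Pi_qD_\#$ is injective on $\cP_{S_q}$.
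\item[(c)] $U_q$ is bounded in $C^q$.
\end{enumerate}

Property (b) holds whenever $\cN_q$ is small. Indeed, suppose that $\Pi_qD_\#(\nu-\nu')=0$. Then $p=D_\#(\nu-\nu')$ has frequencies only in $S_q$, while $(D^{-1})_\#p$ has none there. The map $p\mapsto(1-\Pi_q)(D^{-1})_\#p$ acts on a finite-dimensional space and is close to the identity. So $p=0$.

For (a) and (c), it suffices to find a \emph{center}. By this we mean a smooth density in $\cP_{S_q}$ that $F_q$ maps into $U_{q-1}$ along an arc in $\cG$. By continuity, small neighborhoods of the center and of the identity then have the required properties.

We find the centers by following the cascade. Suppose that $U_q$ contains the initial state $\br_0$ of the draining of $d$ from $\Lambda$, and that $S_q\cap\Lambda=\emptyset$. This holds for $q=0$ and the first draining. Apply Lemma \ref{lem:gal} with $N>\max(S_q\cup\{d\})$ so large that the path lies in $\cG$ and its starting point $\rho^\flat$ lies in $U_q$. Note that $S\supset S_q$ and $\rho^\flat\in\cP_S$.

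Append the elements of $S\setminus S_q$ one at a time, each with parameter $0$ and center $\rho^\flat$. Then append $d$, with center $\br_1$ and the parameter that leads from $\br_1$ to $\rho^\flat$. We are now in the same position for the next draining. Since $N\to\infty$ and every element of $\Lambda_{j_0}$ is drained, every integer above $M$ is eventually appended.

\paragraph{The kernel.} Let $K_0$ be the truncation of $K^0$ to the frequencies at most $M$. Let $K_q$ be obtained from $K_{q-1}$ by setting $\kappa_{d_q}=\lambda_q\in(0,\kappa^0_{d_q}]$. Denote the final state for $K_q$ by $\Psi_q(\rho_0)$. Every element of $\cB$ is stationary for $K_0$, so $\Psi_0(\rho_0)=\rho_0$.

Apply Lemma \ref{lem:slow} to $K_{q-1}$ and $d_q$, and put $D_q[\rho_0]=Z_{s^*}\circ(Y_\infty^{\lambda_q})^{-1}$. This diffeomorphism depends continuously on $\rho_0\in\cB$. It and its inverse are bounded in every $C^r$, uniformly on $\cB$. By definition,
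\begin{equation}\label{defect}
D_q[\rho_0]_\#\Psi_q(\rho_0)=\Phi_q(\Psi_{q-1}(\rho_0)).
\end{equation}
Choose the $\lambda_q$ successively, so small that the following hold for all $\rho_0\in\cB$.
\begin{enumerate}
\item[(d)] $D_q[\rho_0]\in\cN_q$.
\item[(e)] At each point of the $K_q$-trajectory from $\rho_0$, the values of $\|\rho-1\|_\infty$ and $\cH(\rho)$ are within $2^{-q}\delta$ of their values at some point of the $K_{q-1}$-trajectory, or of the arc from $\Psi_{q-1}(\rho_0)$ to $\Phi_q(\Psi_{q-1}(\rho_0))$.
\end{enumerate}
Both are possible by Lemma \ref{lem:slow}. For (e), note that at $\rho=Y_\#\rho_0$ the two quantities equal $\|\rho_0/Y'-1\|_\infty$ and $\av{\rho_0\log(\rho_0/Y')}$. So closeness of the maps in $C^1$ is enough.

The kernels $K_q$ converge in $C^\infty$ to an admissible kernel $K$, whose coefficients are as stated in the theorem.

\paragraph{The initial density.} Fix $Q\ge1$ and $\nu_Q\in U_Q$. For $\rho_0\in\cB$, define
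\[
\nu_{q-1}=F_q\big(\Pi_qD_q[\rho_0]_\#\nu_q\big),\qquad q=Q,\dots,1 .
\]
By (a) and (d), $\nu_q\in U_q$ for every $q$. Thus $\rho_0\mapsto\nu_0$ is a continuous map from $\cB$ to itself.

For each $r$, the density $\nu_0$ is bounded in $C^r$, uniformly in $\rho_0$ and in $Q\ge r$. Indeed, $\nu_r$ is bounded in $C^r$ by (c). Each of the remaining $r$ operations consists of $\Pi_q$ and of push-forwards by diffeomorphisms that are bounded in $C^\infty$ together with their inverses. For $F_q$ this follows from \eqref{gram}, because the arc lies in $\cG$.

The case $r=1$ shows that the map is compact. By Schauder's theorem it has a fixed point $\rho_0^Q$. We claim that $\Psi_q(\rho^Q_0)=\nu_q$ for all $q\le Q$. This holds for $q=0$. Assume it for $q-1$, and write $D=D_q[\rho^Q_0]$. By \eqref{curve}, the coefficient $u_{d_q}$ vanishes at only one point of the curve through $\nu_{q-1}$. Hence
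\[
\Pi_qD_\#\nu_q=\Phi_q(\nu_{q-1})=D_\#\Psi_q(\rho^Q_0),
\]
where the second equality is \eqref{defect}. Applying $\Pi_q$ and using (b), we obtain the claim for $q$.

It follows from (a) that all the arcs in (e), for $q\le Q$, lie in $\cG$. So does $\rho_0^Q$. By (e), the whole $K_Q$-trajectory from $\rho_0^Q$ satisfies
\begin{equation}\label{final}
\|\rho_t-1\|_\infty\le3b+\delta\le\varepsilon,\qquad|\cH(\rho_t)-h_0|\le3\delta .
\end{equation}

Along a subsequence, $\rho_0^Q$ converges in $C^\infty$ to a density $\rho_0$. The flow map of \eqref{flow} solves
\[
\dot Y_t(x)=-\av{K'(Y_t(x)-Y_t(\cdot))\,\rho_0}.
\]
On bounded time intervals it depends continuously on $(K,\rho_0)$ in $C^\infty$. So \eqref{final} holds for the $K$-trajectory from $\rho_0$, for every $t$. Since $(h_0-3\delta)/(h_0+3\delta)\ge1-\varepsilon$, this proves \eqref{main}.

Finally, $\cH(\rho_t)\le\|\rho_t-1\|_2^2\le\varepsilon\|\rho_t-1\|_1$. So the $L^1$ and $L^2$ distances to $1$ are bounded below. Each Fourier coefficient of $\rho_t-1$ tends to zero, by the weak convergence recalled in Section 2. Therefore $\|\rho_t\|_{H^s}\to\infty$ for every $s>0$. \qed

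\section{Non-uniform targets}

For a non-uniform target, two frequencies are enough to trap almost all of the mass near two points.

\begin{proof}[Proof of Theorem \ref{thm:target}]
After a rotation, there is $q\ge1$ with $\av{\rho^*\cos qx}=c\in(0,1)$ and $\av{\rho^*\sin qx}=0$. Let $k$ be a large integer. The constants below depend on $\rho^*$ and $q$, but not on $k$.

By the intermediate value theorem, there is $a\in(0,\pi/(2q))$ with
\[
c/3<\cos qa<2c/3,\qquad k\cot ka=\tfrac q2\cot qa .
\]
Put
\[
A=c-\cos qa,\qquad B=\frac{Aq\sin qa}{k\sin ka\cos ka},\qquad G(x)=\cos qx+B\cos kx .
\]
The denominator equals $\frac q2\cot qa\,\sin^2ka$, and $\sin^2ka\ge1/2$. So $0<B\lesssim1$. Let $\mu=\frac12(\delta_a+\delta_{-a})$ and
\[
V=G*\mu-c\cos qx=-A\cos qx+B\cos ka\cos kx .
\]
The choices of $a$ and $B$ give
\[
V'(\pm a)=0,\qquad V''(\pm a)=\gamma:=\tfrac12Aq^2\cos qa\ge c^2/18 .
\]
We take $K=G+k^{-20}K^0$, where $K^0$ is a fixed periodic Gaussian. This kernel is admissible, and its activation function is entire.

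Let $I_\pm$ be the open intervals of radius $k^{-10}$ about $\pm a$, and let $I=I_+\cup I_-$. Assume that $\rho_0(I_\pm)>\frac12-k^{-20}$. This condition is weakly open, and it is satisfied by some smooth positive densities.

For $x\in I_\pm$, put $\bar x=\pm a$ and $\zeta_t(x)=Y_t(x)-\bar x$, where $Y_t$ is the flow map. The $k$-th Fourier coefficient of $\rho^*$ is $O(k^{-20})$. Taylor's formula therefore gives, on $I$,
\[
\dot\zeta=-\gamma\zeta-\mathcal L\zeta+O\big(k^3\|\zeta\|_\infty^2+k^{-19}\big),\qquad
\mathcal L\zeta(x)=-\int_IG''(\bar x-\bar y)\,\zeta(y)\,\rho_0(dy).
\]
The operator $\mathcal L$ is positive semidefinite on $L^2(I,\rho_0)$, and $\|\mathcal L\zeta\|_\infty\lesssim k^2\|\zeta\|_{L^2(I,\rho_0)}$.

As long as $\|\zeta\|_\infty\le k^{-6}$, the error term is $O(k^{-9})$. An energy estimate then gives $\|\zeta\|_{L^2(I,\rho_0)}\lesssim k^{-9}$, and the pointwise equation gives $\|\zeta\|_\infty\lesssim k^{-7}$. For large $k$, it follows that $\|\zeta_t\|_\infty\le k^{-6}$ for all $t$. Hence $\int\cos qx\,\rho_t(dx)\le3c/4$ for all $t$, and
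\[
\CR(\rho_t)\ge\tfrac12\Big|\int e^{iqx}(\rho_t-\rho^*)(dx)\Big|^2\ge c^2/32 .\qedhere
\]
\end{proof}

\section{Discussions}

Over the class of admissible kernels, the global convergence theorem of \cite{EMW} is sharp in two respects.
\begin{enumerate}
\item The convergence need not be strong. This remains true if the activation function is entire, the initial density is smooth, and the solution is uniformly close to the target for all time.
\item Among smooth targets, only the uniform one attracts all smooth positive densities for every admissible kernel.
\end{enumerate}

The first example also bears on the frequency principle examined in \cite[Section 7]{EMW}. In the linearized flow, the order in which frequencies are learned affects only the speed of convergence. In the nonlinear flow, the frequencies that have been learned can push the remaining error onto those that have not, and this can continue indefinitely.

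Both kernels are constructed for the purpose. We make no claim about the Gaussian kernel itself, or about ReLU. The initial density in Theorem \ref{thm:main} is also special, and it is close to $1$ in the uniform norm only. The construction gives no estimate of the time scales. We do not know whether the entropy must tend to zero when the rates $m^2\kappa_m$ decrease with $m$.

\end{document}
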